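\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nZ}{\mathsf{Z}}
\newcommand{\nS}{\mathsf{S}}
\newcommand{\nM}{\mathsf{M}}
\newcommand{\nR}{\mathsf{R}}
\newcommand{\nJ}{\mathsf{J}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\E}{E}

\title{Tight Smoothed Analysis of the $k$-Means Method\\ under Partial Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-means method is fast in practice and exponentially slow in the worst
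case. The accepted explanation is noise. For Gaussian perturbations with standard
deviation $\sigma$, Manthey and R\"oglin~\cite{MR} bounded the expected number of
iterations by $\poly(n^{\sqrt k},\sigma^{-1})$, and Arthur, Manthey, and
R\"oglin~\cite{AMR} obtained a polynomial bound. Both results hold for all initial
centers, and both require noise in every direction.

We determine what happens without this requirement. First, we show that noise in
a single direction gives a bound of $n^{O(d\sqrt k)}/\sigma^2$ in dimension $d$.
Second, we show that the exponent $\sqrt k$ is optimal as soon as a single
direction is free of noise. In every sufficiently large fixed dimension, with $n$
and $1/\sigma$ polynomial in $k$, there are thus exactly three regimes:
$2^{\tilde\Theta(k)}$ iterations without noise, $2^{\tilde\Theta(\sqrt k)}$ for
noise of any rank from $1$ to $d-1$, and polynomially many for full rank.

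Finally, we consider the zero-preserving and relative perturbations of Spielman
and Teng. We construct an instance with bounded integer coordinates on which
$k$-means is polynomial, but on which it can take $2^{\tilde\Omega(\sqrt n)}$
iterations after either perturbation.
\end{abstract}

\section{Introduction}

The $k$-means method, which goes back to Lloyd~\cite{Lloyd}, is the standard
heuristic for clustering points in Euclidean space. It usually stops after few
iterations. Yet there are instances, even in the plane, on which it needs
exponentially many~\cite{Vattani}.

Smoothed analysis~\cite{ST} reconciles these two facts. If an adversary places $n$
points in the unit cube and each point is then moved by a small spherical
Gaussian vector, the expected number of iterations is polynomial~\cite{AMR}. The
usual interpretation is that bad instances are too fragile to survive the noise
in real data.

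Real data, however, is rarely noisy in every direction. Some features are
measured while others are known exactly. In sparse data, an absent feature is
exactly zero, and only the other entries are uncertain. Spielman and
Teng~\cite{ST} already noted that spherical noise destroys such structure, and
they proposed zero-preserving and relative perturbations as more faithful models.

It is natural to expect that $k$-means stays polynomial in these models. A noisy
point that changes its cluster should move a center by roughly $\sigma/n$, and this
can happen only polynomially often. We show that the expectation is wrong, and we
determine the correct exponent in low dimensions up to logarithmic factors.

\subsection[k-Means Method]{$k$-Means Method}

The input consists of $n\ge2$ points $\X$ in $\RR^d$ and $k\le n$ initial centers.
An iteration has two steps:
\begin{enumerate}
\item Every point joins the cluster of its nearest center.
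\item Every center moves to the centroid of its cluster.
\end{enumerate}
The method stops when an iteration changes nothing. Ties go to the smaller index,
and empty clusters are deleted. Neither ties nor empty clusters occur in our lower
bounds. The \emph{potential} is the sum of the squared distances from the points
to their centers.

We write $T(\X,k)$ for the largest number of iterations over all choices of the
initial centers. This is the quantity that is bounded in~\cite{AVicp,MR,AMR}.

The adversary chooses means $\mu_1,\dots,\mu_n$, which are perturbed
independently. A \emph{perturbation with covariance $\Sigma$} adds an
$N(0,\Sigma)$ vector to every point. A \emph{zero-preserving perturbation} adds an
$N(0,\sigma^2)$ variable to every nonzero coordinate. A \emph{relative
perturbation} multiplies every coordinate by an $N(1,\sigma^2)$ variable.

\subsection{Related Work}

Counting Voronoi partitions gives $T(\X,k)\le n^{O(kd)}$~\cite{IKI}. Har-Peled and
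Sadri~\cite{HS} gave polynomial bounds for points on a polynomial grid and for
points on the line with polynomial spread. Arthur and Vassilvitskii~\cite{AVslow}
found the first superpolynomial lower bound. Vattani~\cite{Vattani} constructed
planar instances with $O(k)$ points and $2^{\Omega(k)}$ iterations.

For covariance $\sigma^2I$, Arthur and Vassilvitskii~\cite{AVicp} proved a bound
of $\poly(n^k,1/\sigma)$. Manthey and R\"oglin~\cite{MR} reduced it to
$\poly(n^{\sqrt k},1/\sigma)$ by treating iterations that change more than
$\sqrt k$ clusters separately from the others. Arthur, Manthey, and
R\"oglin~\cite{AMR} then proved $\E T(\X,k)\le\poly(n,1/\sigma)$ for $d\le n$. All
three analyses use that few points lie near the bisectors of the centers. This
property is lost when a hyperplane is invariant under the noise.

Partial perturbations have been analyzed for condition numbers of matrices. Sankar,
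Spielman, and Teng~\cite{SST} treat zero-preserving noise, and Shah and
Silwal~\cite{SS} treat noise of low rank. The latter also consider $k$-means under
rank-one noise. They explain why the known proofs break down and leave the
smoothed complexity open. We know of no earlier superpolynomial lower bound for
$k$-means under additive noise of inverse polynomial size.

\subsection{New Results}

Our main result says that one noise-free direction makes the smoothed number of
iterations exponential. Throughout the paper, $L$ is a sufficiently large integer.

\begin{theorem}\label{thm:singular}
There is a constant $d_0$ such that, for $d_0\le d\le L$, there are
$k=O(d^2L^2\log L)$ and $n=O(k^3)$ with the following property. Let $\Sigma$ be any
singular $d\times d$ covariance matrix whose eigenvalues are at most $k^{-8}$. Then
there are $n$ means in $[0,1]^d$ whose perturbation $\X$ with covariance $\Sigma$
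satisfies $T(\X,k)\ge 2^L$ with probability at least $1-1/n$.
\end{theorem}

For instance, all coordinates but one may be perturbed with $\sigma=k^{-4}$. For
fixed $d$, the bound is $2^{\Omega(\sqrt{k/\log k})}$. The square root is
necessary, because very little noise already rules out anything larger.

\begin{theorem}\label{thm:upper}
Let $\X$ consist of $n$ independent points. Assume that each of them is either the
origin or a Gaussian vector with mean in $[-1,1]^d$ whose covariance matrix has no
eigenvalue above $1$ and at least $r\ge1$ eigenvalues of size at least $\sigma^2$.
Then
\[
 \E T(\X,k)\le n^{O(d\lceil\sqrt{k/r}\,\rceil)}\cdot\sigma^{-2}.
\]
\end{theorem}

Together, the two theorems classify perturbations by their rank.

\begin{corollary}\label{cor:three}
Fix $d\ge d_0$. Let $S_r(k)$ be the supremum of $\E T$ over instances with at most
$k$ centers and at most $k^4$ means in $[0,1]^d$, where the first $r$ coordinates
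are perturbed with $\sigma=k^{-4}$. Then
\begin{align*}
 2^{\Omega(k)}\le S_0(k)&\le 2^{O(k\log k)},\\
 2^{\Omega(\sqrt{k/\log k})}\le S_r(k)&\le 2^{O(\sqrt k\log k)}
      \qquad\text{for }1\le r\le d-1,\\
 S_d(k)&\le\poly(k).
\end{align*}
\end{corollary}

For spherical noise, the exponent $\sqrt k$ of~\cite{MR} was an intermediate step.
Corollary~\ref{cor:three} shows that it is the true exponent for every smaller
positive rank.

The instances of Theorem~\ref{thm:singular} use numbers of high precision in the
noise-free direction. For perturbations that preserve zeros, even this is
unnecessary.

\begin{theorem}\label{thm:zero}
There is a constant $Q$ such that, for every $L$, there are $n=O(L^2\log^3L)$,
$d=O(\log L)$, $k\le n$, and $n$ means in $[-1,1]^d$ with the following properties.
All coordinates are integer multiples of $1/Q$. For every
$\sigma\in[2^{-L},1/\log n]$, both the zero-preserving and the relative
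perturbation $\X$ satisfy $T(\X,k)\ge2^L$ with probability at least $1-1/n$.
\end{theorem}

This is a lower bound of $2^{\Omega(\sqrt{n/\log^3n})}$, while
Theorem~\ref{thm:upper} gives $2^{O(\sqrt n\log^2n)}/\sigma^2$ for all instances of
this kind. Without noise, $k$-means stops after $O(n^5d)$ iterations on these
instances, since a center that moves at all moves by at least $1/(Qn^2)$. With
spherical noise it is polynomial by~\cite{AMR}. The exponential behavior is thus
\emph{created} by the perturbation.

Finally, we settle the case of rank-one noise raised in~\cite{SS}. Here the
adversary does not know the direction of the noise.

\begin{corollary}\label{cor:rankone}
For $d>d_0$, the conclusion of Theorem~\ref{thm:singular} also holds if the $i$-th
point is perturbed by $k^{-4}g_iu$, where $g_1,\dots,g_n\in\RR$ and $u\in\RR^d$ are
independent standard Gaussians drawn after the means have been fixed.
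\end{corollary}

In all lower bounds, the initial centers depend on the perturbed points, as the
definition of $T$ allows. We make no claim about particular seeding rules.

\subsection{Outline}

Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}. The lower bounds have three
ingredients.

First, noise can be cancelled (Section~\ref{sec:cancel}). Among polynomially many
perturbed points there is a subset whose centroid is exponentially close to a
prescribed position. Such a subset can act as one exact point, provided that its
members, which remain scattered, always change their cluster together. We call a
run that tolerates this scattering a \emph{plan}.

Second, we need long plans. Section~\ref{sec:network} describes a threshold network
that counts to $2^L$. Section~\ref{sec:steer} prepares its geometric realization.
Sections~\ref{sec:one} and~\ref{sec:zero} carry it out for the two kinds of noise.

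Third, the points that were not selected must be kept out of the way. This is done
in Section~\ref{sec:together}. It also explains the square root: about $L$ subsets
have to be accurate to about $L$ bits each, and every bit of choice costs a center.

\subsection{Preliminaries}

Let $[k]=\{1,\dots,k\}$. A \emph{Voronoi labeling} assigns to each point the index
of its nearest center, for some choice of centers. Labels may be unused. There is a
constant $\kappa$ such that any set of at most $n$ points has at most
$n^{\kappa\ell d}$ Voronoi labelings with $\ell\le n$ labels~\cite{IKI}. This
includes ties, because a labeling is determined by the signs of at most $n\ell^2$
quadratic polynomials in $\ell d$ variables~\cite{PR}.

If a center moves by $\xi$, the potential decreases by at least $\xi^2$ (see,
e.g.,~\cite{MR}). Hence no clustering is repeated before the final iteration. After
the first iteration, the potential is at most $\sum_{x\in\X}\norm x^2$. Runs of
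$k$-means are invariant under rotation, translation, and scaling.

\section{An Upper Bound}\label{sec:upper}

Let $\X$ be as in Theorem~\ref{thm:upper}, and put
\[
 \ell=\lceil\sqrt{k/r}\,\rceil,\qquad \xi=\sigma n^{-1-(3\kappa+3)d\ell}.
\]
Two labelings are \emph{close} if they use the same labels and corresponding
centroids are within distance $\xi$. The next lemma adapts the treatment of many
active clusters in~\cite{MR}. It needs no bound on the number of reassigned points,
and it applies to labelings that are far apart in time.

\begin{lemma}\label{lem:close}
With probability at least $1-n^{-\kappa kd}$, any two close Voronoi labelings of
$\X$ differ in at most $2\ell+1$ clusters.
\end{lemma}

\begin{proof}
Suppose that two close labelings differ in at least $2\ell+2$ clusters. For every
Gaussian point whose label changes, draw an edge between its two labels. The points
at the origin share their labels, so they affect at most two clusters. The graph
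thus has at least $2\ell$ non-isolated vertices, and it contains a forest with
$\ell$ edges.

There are at most $n^{3\ell}$ choices for the points of this forest and their
labels. Fix one choice and condition on all other points. There are at most
$n^{2\kappa kd}$ choices for the two labelings of the other points. Fix these too.

Root the trees of the forest and reveal its points from the leaves upwards. When we
reveal the point $x$ that joins a label to its parent, all other points that carry
this label in either labeling are known. The point $x$ contributes to exactly one
of the two centroids of the label, with a coefficient of at least $1/n$. Closeness
therefore confines $x$ to a known ball of radius $n\xi$. This has probability at
most $(n\xi/\sigma)^r$. Since $r\ell^2\ge k\ge\ell$, the union bound gives
\[
 n^{3\ell+2\kappa kd}\,(n\xi/\sigma)^{r\ell}\le n^{-\kappa kd}.\qedhere
\]
\end{proof}

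\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume the conclusion of Lemma~\ref{lem:close}. A labeling close to a given one is
specified by at most $2\ell+1$ labels and a Voronoi labeling of the points that
carry them. So there are at most $M=n^{O(d\ell)}$ such labelings.

Divide a run into blocks of $M+1$ distinct consecutive clusterings. At most $k$
blocks lose a cluster. In every other block, some clustering is not close to the
first one. Then a center travels more than $\xi$ in at most $M$ iterations, and the
potential decreases by at least $\xi^2/M$ by the Cauchy--Schwarz inequality. Hence
\[
 T(\X,k)\le(M+1)\Bigl(k+2+M\xi^{-2}\sum_{x\in\X}\norm x^2\Bigr).
\]
The sum has expectation at most $2nd$. If the conclusion of the lemma fails, we use
$T\le n^{\kappa kd}+1$, which adds at most $2$ to the expectation.
\end{proof}

\section{A Cancellation Property of Perturbed Point Sets}\label{sec:cancel}

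The following lemma is a second-moment estimate of the kind known from random
number partitioning and vector balancing~\cite{KKLO,Costello}. We prove the version
that we need.

\begin{lemma}\label{lem:subset}
Let $d\ge16$, $1\le r\le d$, $0<\delta\le1$, and $\theta\in\RR^r$ with
$\norm\theta\le1$. Let $m\ge Cd\log(d/\delta)$ for a sufficiently large constant
$C$. Let $X_{a,b}$, for $a\in[m]$ and $b\in[d]$, be independent standard Gaussian
vectors in $\RR^r$. With probability at least $1/500$, there is a map
$\varphi\colon[m]\to[d]$ with
\[
 \Bigl\lVert m^{-1/2}\sum_{a=1}^mX_{a,\varphi(a)}-\theta\Bigr\rVert\le\delta.
\]
\end{lemma}

\begin{proof}
Let $Z$ count these maps, and let $p$ be the probability for one map. Let $v$ be
$(2\pi)^{-r/2}$ times the volume of a ball of radius $\delta$. The target ball lies
within distance $2$ of the origin, so $p\ge e^{-2}v\ge e^{-2}(\delta/d)^d$. In
particular, $d^mp\ge1$.

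If two maps agree on a fraction $\varrho<1$ of $[m]$, their normalized sums have a
joint density of at most $(2\pi)^{-r}(1-\varrho^2)^{-r/2}$. Therefore
\[
 \frac{\E Z^2}{(\E Z)^2}\le\frac1{d^mp}
   +e^4\E\bigl[(1-\varrho^2)^{-d/2};\ \varrho<1\bigr],
\]
where $m\varrho$ is binomial with parameters $m$ and $1/d$. The range
$\varrho\le1/2$ contributes at most $\E e^{d\varrho}\le e^2$ to the last
expectation. The range $1/2<\varrho<1$ has probability at most
$2^md^{-m/2}\le2^{-m}$, so it contributes at most $m^{d/2}2^{-m}\le1$. The ratio is
thus at most $1+e^4(e^2+1)<500$, and $\Pr[Z>0]\ge(\E Z)^2/\E Z^2$.
\end{proof}

A \emph{plan} of length $T$ in $\RR^{d'}$ consists of
\begin{itemize}
\item finitely many \emph{sites} $g$, each with a position $t_g\in\RR^{d'}$ and a
\emph{tolerance region} $\B_g\subseteq\RR^{d'}$, and
\item partitions $P_0,\dots,P_T$ of the sites into $k_0$ labeled nonempty clusters,
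with $P_\tau\ne P_{\tau+1}$.
\end{itemize}
It has \emph{margin} $\gamma\in(0,1]$ if the following holds for all $\tau<T$, all
$g$, and all $x\in\B_g$. Among the centroids of $P_\tau$, the one whose label $g$
carries in $P_{\tau+1}$ is nearer to $x$ than every other, by at least $\gamma$ in
squared distance. A site of \emph{weight} $w$ stands for $w$ identical sites. We
call a plan \emph{long} if it has $O(L)$ sites, margin $2^{-O(L)}$, and length at
least $2^L$.

\begin{lemma}\label{lem:select}
Consider a long plan in a subspace $\RR^{d'}$ of $\RR^d$, where $16\le d\le L$.
There are numbers $m$ and $m'=O(d^2L\log L)$ with the following property. Suppose
that each site $g$ comes with $m'$ independent random pairs of points whose
midpoints have distribution $N(p_g,\Sigma_g)$, where
\begin{itemize}
\item $\Sigma_g\neq0$ and its nonzero eigenvalues lie in $[2^{-6L},1]$, and
\item $t_g-p_g$ lies in the range of $\Sigma_g$ and has norm at most $2^{-4L}$.
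\end{itemize}
With probability at least $1-L^{-20}$, we can select $m$ pairs for every site such
that the following holds. If every selected point has norm at most $2^L$ and
projects into the tolerance region of its site, then $k$-means on the selected
points, started from their centroids under $P_0$, runs through $P_1,\dots,P_T$. Its
centers stay within distance $2^{-L}$ of the planned ones.
\end{lemma}

\begin{proof}
Let $\delta=2^{-L-4}\gamma$, and take $m=O(dL)$ as in Lemma~\ref{lem:subset}. Split
the pairs of a site into batches of $md$ pairs. The centroid of $m$ pairs is
$p_g+m^{-1/2}\Sigma_g^{1/2}S$, where $S$ is a normalized sum of standard Gaussians
in the range of $\Sigma_g$. We apply Lemma~\ref{lem:subset} with
$\theta=\sqrt m\,\Sigma_g^{-1/2}(t_g-p_g)$, whose norm is at most
$\sqrt m\,2^{-L}\le1$. With $O(\log L)$ batches per site, all sites have a
successful batch with probability at least $1-L^{-20}$. The points selected for $g$
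then have their centroid within $\delta$ of $t_g$.

All sites receive equally many points. So, for every $P_\tau$, the actual centroids
are within $\delta$ of the planned ones. This changes a squared distance from a
selected point by at most $5\cdot2^L\delta<\gamma/2$. Components orthogonal to
$\RR^{d'}$ do not affect comparisons between planned centroids. The claim follows
by induction on $\tau$.
\end{proof}

\section{A Network that Counts}\label{sec:network}

It is known that symmetric threshold networks can have exponentially long
transients~\cite{GO}. We need a network in which every bit interacts with the
others only through two local sums. As in the constructions
of~\cite{AVslow,Vattani}, each stage makes the next smaller stage run twice.

There are stages $L,L-1,\dots,0$ with five nodes each. We identify the nodes
\[
 \nZ_L,\nS_L,\nM_L,\nR_L,\nJ_L,\ \nZ_{L-1},\ \dots,\ \nR_0,\nJ_0
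\]
with the integers $1,\dots,5L+5$ in this order. Every edge $e$ has a weight $\pi_e$
and a bit $s_e\in\{0,1\}$. It is \emph{on} if $s_e=1$. The edges leaving stage $i$
are the following, where edges into stage $-1$ are omitted.
\begin{center}
\begin{tabular}{c|l|l}
tail & heads, with weights in parentheses & names of the bits\\\hline
$\nZ_i$ & $\nS_i,\nM_i,\nR_i,\nJ_i$ (each $-3$), \ $\nZ_{i-1}$ ($2$) & $z_i$\\
$\nS_i$ & $\nM_i$ ($1$) & $m_i$\\
$\nM_i$ & $\nR_i$ ($1$), \ $\nZ_{i-1}$ ($1$), \ $\nJ_{i-1}$ ($1$) & $f_i,\ f_i',\ p_i$\\
$\nR_i$ & $\nJ_i$ ($1$), \ $\nZ_{i-1}$ ($-1$), \ $\nJ_{i-1}$ ($-1$) & $r_i$\\
$\nJ_i$ & $\nJ_{i-1}$ ($1$) & $q_i$
\end{tabular}
\end{center}
There are no parallel edges, and every edge $(A,B)$ satisfies $1\le B-A\le7$. The
nodes $\nZ_i$ and $\nR_i$ have bias $-1/2$, and $\nS_i$ and $\nM_i$ have bias $0$.
The node $\nJ_i$ has bias $-1$ for $i\ge1$ and bias $1$ for $i=0$. The \emph{input}
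$U_A$ of a node is its bias plus the sum of $\pi_es_e$ over its incoming edges.

Let $K=100$. For $e=(A,B)$, put $\omega_e=|\pi_e|K^{-B}$, $\lambda_{e,A}=1/4$, and
$\lambda_{e,B}=\sgn\pi_e$. We define
\[
 V_A=K^{-A}(U_A-K^{-15})+\frac14\sum_{e\text{ leaving }A}\omega_es_e,
 \qquad h_e=\lambda_{e,A}V_A+\lambda_{e,B}V_B.
\]
In one step, all bits are updated simultaneously, and $s_e$ becomes $1$ if and only
if $h_e>0$. Note that $V_A=O(K^{-A})$ and
\begin{equation}\label{eq:V}
 V_A(s)=V_A(0)+\sum_{e\ni A}\lambda_{e,A}\,\omega_es_e.
\end{equation}

\begin{lemma}\label{lem:rules}
In every state, each edge $e=(A,B)$ satisfies $|h_e|\ge K^{-A-15}/8$. Its next bit
obeys these rules.
\begin{itemize}
\item[(a)] If $U_A\ne0$, it is $1$ if and only if $U_A>0$.
\item[(b)] If $U_A=0$ and $U_B\ge0$, it is $1$ if and only if $U_B>0$ or some edge
leaving $A$ or $B$ is on.
\item[(c)] If $U_A=0$, $U_B<0$, and every edge $(A,C)$ that is on has $C>B$, it
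is~$0$.
\end{itemize}
\end{lemma}

\begin{proof}
With $\pm$ denoting the sign of $\pi_e$, we have
$K^Ah_e=H-K^{-15}(\frac14\pm K^{A-B})$, where
\[
 H=\frac{U_A}4+\frac1{16}\sum_{f=(A,C)}|\pi_f|K^{A-C}s_f
   \pm\Bigl(K^{A-B}U_B+\frac14\sum_{f=(B,C)}|\pi_f|K^{A-C}s_f\Bigr).
\]
The number $H$ is an integer multiple of $K^{-14}/16$, and the subtracted term lies
between $K^{-15}/8$ and $K^{-15}/2$. This gives the bound on $|h_e|$ and shows that
$h_e>0$ if and only if $H>0$.

Inputs are multiples of $1/2$ of absolute value at most $5$. The absolute weights
leaving a node sum to at most $14$. So the terms after $U_A/4$ total less than
$10/K<1/8$ in absolute value, which gives (a). If $U_A=0$, then $A$ is of type
$\nS$, $\nM$, or $\nJ$, and hence $\pi_e>0$. In case (b), all terms of $H$ are
nonnegative. In case (c), $H\le K^{A-B}(-1/2+5/K)<0$.
\end{proof}

We start in the state in which exactly the edges leaving $\nZ_L$ are on. The inputs
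of $\nZ_i$ and $\nR_i$ are never zero. By (a), all edges leaving such a node always
have the same bit, as our notation suggests.

\begin{lemma}\label{lem:count}
The state changes in each of the first $2^L$ steps.
\end{lemma}

\begin{proof}
We say that stage $i$ \emph{signals} if $U_{\nJ_i}>0$, or if $U_{\nJ_i}=0$ and an
edge leaving $\nJ_i$ is on. Let $o_i=p_{i+1}+q_{i+1}-r_{i+1}$ be the contribution of
stage $i+1$ to $U_{\nJ_i}$, with $o_L=0$. Let $T_0=1$ and $T_i=2T_{i-1}+6$. We prove
the following by induction on $i$.
\begin{quote}
Suppose that $z_i=1$ and $o_i=0$ at some time, which we call $0$, and that
$z_i=o_i=0$ at times $1,\dots,t$, where $0\le t\le T_i$. Then stage $i$ signals at
time $t$ if and only if $t=T_i$.
\end{quote}
At time $0$, the inputs of $\nS_i,\nM_i,\nR_i,\nJ_i$ are negative, so there is no
signal. For $i=0$, we have $U_{\nJ_0}>0$ at time $1$, as required.

Let $i\ge1$. We drop the index $i$ from the bits. At time $1$, the bits
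$m,f,f',p,r,q$ are $0$ and $z_{i-1}=1$. From then on, Lemma~\ref{lem:rules} shows
that these six bits remain $0$, and that $z_{i-1}=0$, up to and including the first
time $\tau\ge1$ at which stage $i-1$ signals. Thus $\tau=1+T_{i-1}$ by induction.
The next steps are as follows.
\begin{center}
\begin{tabular}{c|cccccc}
time & $p$ & $m$ & $f,f'$ & $r$ & $z_{i-1}$ & $q$\\\hline
$\tau+1$ & 1&0&0&0&0&0\\
$\tau+2$ & 1&1&0&0&0&0\\
$\tau+3$ & 1&1&1&0&0&0\\
$\tau+4$ & 1&1&1&1&1&0\\
$\tau+5$ & 1&1&1&1&0&0
\end{tabular}
\end{center}
Rule (b) gives the column of $m$ and the first two entries of $p$. Rule (c) gives
the first two entries of $f,f'$, because $\nJ_{i-1}$ comes after $\nR_i$ and
$\nZ_{i-1}$. It also gives the last entry of $q$. All other entries follow from (a).

Afterwards $p,m,f,f',r$ remain $1$, and $z_{i-1}$ remains $0$. From time $\tau+4$
on, we have $U_{\nJ_i}=0$ and $o_{i-1}=q$. So $q$ becomes $1$ exactly one step after
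the next signal of stage $i-1$. By induction, that signal comes at time
$\tau+4+T_{i-1}$. Stage $i$ therefore first signals at time $\tau+5+T_{i-1}=T_i$.

In particular, stage $L$ first signals at time $T_L\ge2^L$, and no earlier state is
a fixed point.
\end{proof}

\section{Steering the Centers}\label{sec:steer}

Our two plans share the following setup. A point $x=(z,y)$ has a \emph{height} $z$
and a constant number of \emph{control coordinates} $y$. Node $A$ works at scale
\[
 \rho_A=\eps K^{-A},\qquad\text{where }2^{-6L}\le\eps\le2^{-5L}.
\]
The center of a cluster $C$ is written $(a_C,\beta_C)$. A point joins the cluster
with the largest \emph{score}
\[
 \psi_C(x)=2a_Cz-a_C^2+2\ip y{\beta_C}-\norm{\beta_C}^2.
\]
For the clusters of node $A$, we will have $a_C=O(\rho_A)$ and
$\beta_C=O(\rho_A^2)$. Control coordinates of constant size then influence the score
as much as heights of size $\rho_A$ do. This is why one tolerance for $y$ serves all
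scales.

Let $N$ be a large constant, and let $\eta=N^{-4}$. In the estimates of
Sections~\ref{sec:steer}--\ref{sec:zero}, hidden constants may depend on $K$ but
not on $N$. We fix $N$ last and then take $L$ large. Note that
$\rho_A=\Theta(\rho_B)$ for every edge $(A,B)$.

Every node owns at most three clusters. Every cluster has an \emph{anchor}, which is
a site of weight $N-O(1)$ that never leaves it. Every edge $e=(A,B)$ owns sites of
total weight $O(1)$, its \emph{movers}. Depending on $s_e$, a mover belongs to a
certain cluster of $A$ or to a certain cluster of $B$. Viewed as links between
clusters, the movers of $e$ connect all clusters of $A$ and $B$. Each state $s$ thus
defines a partition, and the plan consists of the partitions along the run of
Lemma~\ref{lem:count}.

The \emph{color} of an edge $(A,B)$ is the pair $(A\bmod15,\,B-A)$. Each color has
its own control coordinates, which we also call the coordinates of its edges. We
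first place the sites so that the control coordinates sum to zero in every cluster
and every state. We then adjust them with the following lemma.

\begin{lemma}\label{lem:steer}
For every edge $e=(A,B)$, every coordinate $c$ of $e$, and every cluster $C$ of $A$
or $B$, let $Y_{C,c}(s)$ be an affine function of the bits of the edges at the node
of $C$. Assume that its constant term is $O(N\rho_A^2)$ and that its other
coefficients are $O(\rho_A^2)$. Then we can shift the control coordinates of the
sites by $O(\eps^2)$ so that, in every state, the sum of coordinate $c$ over $C$ is
\[
 Y_{C,c}(s)+\nu_{e,c}\,s_e,
\]
where $\nu_{e,c}=O(\rho_A^2)$ does not depend on $C$. For a cluster of any node
$A'$, all sums that are not prescribed in this way are $O(\rho_{A'}^2)$.
\end{lemma}

\begin{proof}
Fix $e$ and $c$, and let $f$ be an edge at $A$ or $B$. Switching $f$ on transfers
the shifts of its movers between the clusters at its two ends. These transfers are
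arbitrary flows on a connected graph of bounded size. So we can produce any changes
of the sums that add up to zero, using shifts of the same order as the changes.

If $f\ne e$, only one end of $f$ has prescribed changes, and the other end absorbs
their total. If $f=e$, we choose $\nu_{e,c}$ so that the changes add up to zero.
Finally, we shift the anchors at $A$ and $B$ by $O(\rho_A^2)$ to obtain the correct
sums in state $0$.

These shifts only affect clusters of the nodes $A-7,\dots,B+7$. No other edge of the
color of $e$ has an end in this range. Hence we can add up the shifts for all $e$
and $c$.
\end{proof}

\section{A Plan with One Noise-Free Direction}\label{sec:one}

\begin{lemma}\label{lem:planone}
There is a long plan in constant dimension whose sites have norm $O(1)$ and whose
tolerance regions are $\B_g=\{t_g+(0,\xi):\norm\xi_\infty\le\eta\}$. The heights of
the sites are proportional to $\eps$. Their control coordinates are independent of
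$\eps$ up to $O(\eps^2)$.
\end{lemma}

\begin{proof}
Node $A$ has three clusters $A^1,A^2,A^3$. The \emph{nominal height} of $C=A^i$ is
$\bar a_C=i\rho_A$. Let $(\chi_1,\chi_2,\chi_3)=(1,-2,1)$, so that
\[
 \sum_i\chi_i=\sum_ii\chi_i=0,\qquad\sum_i\chi_i^2=6.
\]

\paragraph{Sites.}
An edge $e=(A,B)$ has $18$ control coordinates. Nine of them have unit vectors
$\phi_{ij}$, for $i,j\in[3]$. The other nine form a copy of $\RR^3\otimes\RR^3$.
With $\mathbf e_i$ the unit vectors and $\mathbf 1$ the all-ones vector of $\RR^3$,
put
\[
 \zeta_{ij}=\frac{\eps\omega_e}3(\lambda_{e,A}\chi_i-\lambda_{e,B}\chi_j),\qquad
 y_{ij}=(\mathbf e_i-\tfrac13\mathbf 1)\otimes(\mathbf e_j-\tfrac13\mathbf 1).
\]
For each pair $(i,j)$ there are two movers of weight one,
\[
 x_{ij}^\pm=b_{ij}\pm\frac1{2N}(\zeta_{ij},y_{ij}),\qquad\text{where }
 b_{ij}=(\rho_B/2,\ \phi_{ij}).
\]
If $s_e=1$, then $x_{ij}^+\in A^i$ and $x_{ij}^-\in B^j$. If $s_e=0$, they are
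exchanged. Cluster sizes do not depend on the state. We choose the anchor weights so
that all sizes are exactly $N$.

Switching $e$ on does not change any sum of control coordinates, since
$\sum_iy_{ij}=\sum_jy_{ij}=0$. It adds $\eps\omega_e\lambda_{e,A}\chi_i/N$ to the sum
of the heights in $A^i$ and $\eps\omega_e\lambda_{e,B}\chi_j/N$ to that in $B^j$.
By~\eqref{eq:V}, we can place the anchors so that, in every state, the control
coordinates sum to zero and
\begin{equation}\label{eq:height}
 a_{A^i}=i\rho_A+\delta_{A^i},\qquad
 \delta_{A^i}=\chi_i\eps V_A/N^2=O(\rho_A/N^2).
\end{equation}
The anchor of $A^i$ has height $i\rho_A+O(\rho_A/N)$ and control coordinates
$O(1/N)$.

We now prescribe the vectors $\beta_C$ by applying Lemma~\ref{lem:steer} with
$Y=N\beta$. The additional terms $\nu_{e,c}s_e/N$ cancel in
$\beta_{A^i}-\beta_{B^j}$. Our aim is that the bisector of $A^i$ and $B^j$ passes
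almost through $b_{ij}$ and tilts according to the sign of $h_e$.

\paragraph{Position of the bisector.}
For $C\in\{A^i,B^j\}$, we prescribe
\[
 2\ip{\phi_{ij}}{\beta_C}=\rho_B^2/2-a_C\rho_B+\bar a_C^2+2\bar a_C\delta_C.
\]
For the other four clusters of $A$ and $B$, we prescribe $0$. Apart from the common
additional term, both $A^i$ and $B^j$ then have the score
$\rho_B^2/2-\delta_C^2-\norm{\beta_C}^2$ at $b_{ij}$. So the affine function
$F=\psi_{A^i}-\psi_{B^j}$ satisfies
\begin{equation}\label{eq:base}
 F(b_{ij})=O(\rho_A^2/N^4).
\end{equation}

\paragraph{Tilt of the bisector.}
We have $F(x_{ij}^\pm)=F(b_{ij})\pm G_{ij}/N$, where
\[
 G_{ij}=\zeta_{ij}(i\rho_A-j\rho_B)+\zeta_{ij}\delta_{A^i}-\zeta_{ij}\delta_{B^j}
        +\ip{y_{ij}}{\beta_{A^i}}-\ip{y_{ij}}{\beta_{B^j}}.
\]
We regard the five terms as $3\times3$ matrices. If the entries of $w\in\RR^3$ sum
to zero, then $\ip{y_{ij}}{\frac32\mathbf e_i\otimes w}=w_j$. Hence the fourth term
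can be any matrix with zero row sums. Likewise, the fifth can be any matrix with
zero column sums.

The entries of the first term sum to zero because $\sum_ii\chi_i=0$. It is therefore
the sum of a matrix with zero row sums and one with zero column sums, and we cancel
it. By~\eqref{eq:height}, the second term has the same row sums as
\[
 \frac{\eps^2\omega_e}{6N^2}\,\chi_i^2\chi_j^2\,\lambda_{e,A}V_A.
\]
We turn it into this matrix by adding suitable multiples of $V_A$ to the
$\beta_{A^i}$. In the same way, using column sums and the $\beta_{B^j}$, we turn the
third term into the corresponding matrix for $B$. These prescriptions satisfy the
assumptions of Lemma~\ref{lem:steer}, and they give
\[
 G_{ij}=\frac{\eps^2\omega_e}{6N^2}\,\chi_i^2\chi_j^2\,h_e.
\]
By Lemma~\ref{lem:rules}, $|G_{ij}|/N=\Omega(\rho_A^2/N^3)$. Changing the control
coordinates of a point by $O(\eta)$ changes $F$ by $O(\rho_A^2/N^4)$. This covers
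both the tolerance region and the shift from Lemma~\ref{lem:steer}. Together
with~\eqref{eq:base}, we see that for large $N$ every point in the tolerance region
of a mover prefers the correct one of its two clusters, by $\Omega(\rho_A^2/N^3)$.

\paragraph{Other clusters.}
Let $C$ be any cluster, and let $\rho$ be the larger of $\rho_B$ and the scale of its
node. Up to an error of $O(\rho^2/N)$, the score of $C$ on the tolerance regions of
$x_{ij}^\pm$ is
\[
 \begin{cases}
  \rho_{B'}^2/2+\bar a_C(\rho_B-\rho_{B'})
    &\text{if $C\in\{A'^i,B'^j\}$ for an edge $(A',B')$ of the color of $e$,}\\
  \rho_B^2/4-(\rho_B/2-\bar a_C)^2&\text{otherwise.}
 \end{cases}
\]
For $A^i$ and $B^j$, this is $\rho_B^2/2$. If $B'\ge B+15$, then
$\bar a_C\le3K^{-8}\rho_B$, and the value is at most $\rho_B^2/4$. If $B'\le B-15$,
then $\bar a_C\ge\rho_{B'}$, and the value is at most $-\rho_{B'}^2/4$. In these two
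cases, and also in the second line, $C$ falls short of $\rho_B^2/2$ by
$\Omega(\rho^2)$. For large $N$, no mover is attracted by a third cluster.

Finally, consider the anchor of $A^i$, and let $\rho$ be the larger of $\rho_A$ and
the scale of $C$. On its tolerance region, the score of $C$ is
$(i\rho_A)^2-(i\rho_A-\bar a_C)^2+O(\rho^2/N)$. So $A^i$ beats every other cluster by
$\Omega(\rho^2)$.

All gaps are at least $2^{-O(L)}$, and Lemma~\ref{lem:count} gives the length.
\end{proof}

\section{A Plan in which Only Zeros Are Exact}\label{sec:zero}

Under zero-preserving noise, the only exact height is $0$. Movers of height $0$ can
still influence the height of a center, namely by changing the size of its cluster.
In this section, $\eps=2^{-5L}$.

\begin{lemma}\label{lem:planzero}
There are a long plan in dimension $O(\log L)$ and points $p_g$, with coordinates in
a fixed finite set of rationals, such that the following holds. Let $S_g$ be the
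space of vectors that vanish wherever $p_g$ does. Then $t_g-p_g\in S_g$,
$\norm{t_g-p_g}=O(\eps)$, and
$\B_g=\{p_g+\xi:\xi\in S_g,\ \norm\xi_\infty\le\eta\}$.
\end{lemma}

\begin{proof}
We first make every mover choose correctly between its own two clusters. Afterwards
we add coordinates that exclude all other choices.

\paragraph{Sites.}
Node $A$ has two clusters $A^i$, for $i=\pm1$, with anchors of weight $N$. Each edge
$e=(A,B)$ has one control coordinate. Let $\Lambda=4K^7$ and
\[
 u=\Lambda\lambda_{e,A}\omega_eK^A,\qquad v=\Lambda\lambda_{e,B}\omega_eK^B,\qquad
 f_{ij}=jv-iu\quad(i,j=\pm1).
\]
These are bounded integers, and $f_{ij}\ne0$ because $0<u<|v|$. The mover $(i,j)$ has
weight $|f_{ij}|$ and height $0$. Its only nonzero control coordinate is that of $e$,
with value $ij/f_{ij}$. If $f_{ij}>0$, it lies in $A^i$ for $s_e=1$ and in $B^j$ for
$s_e=0$. If $f_{ij}<0$, it is the other way around.

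Switching $e$ on preserves all sums of control coordinates, since
$\sum_iij=\sum_jij=0$. We make these sums zero by giving the anchors control
coordinates that are bounded integer multiples of $1/N$.

The switch changes the size $n_{A^i}$ of $A^i$ by $-2iu$ and that of $B^j$ by $-2jv$.
It therefore adds $2u\rho_A$ to the sum of $z-i\rho_A$ over $A^i$, and $2v\rho_B$ to
the sum of $z-j\rho_B$ over $B^j$. By~\eqref{eq:V}, we can choose anchor heights of
size $O(\rho_A)$ so that $a_{A^i}=i\rho_A+2\eps\Lambda V_A/n_{A^i}$ in every state.
Since $n_{A^i}=N+O(1)$,
\[
 a_{A^i}^2=\rho_A^2+iW_A+O(\rho_A^2/N^2),\qquad\text{where }
 W_A=4\eps\Lambda\rho_AV_A/N.
\]

\paragraph{Choice between the two clusters.}
Let $\Delta=\rho_A^2-\rho_B^2$. In the coordinate of $e$, we apply
Lemma~\ref{lem:steer} with
\[
 Y_{A^i}=\frac v2\,(i\Delta\,n_{A^i}+NW_A),\qquad
 Y_{B^j}=\frac u2\,(j\Delta\,n_{B^j}-NW_B).
\]
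These are affine functions of the required form. In this coordinate,
$2(\beta_{A^i}-\beta_{B^j})$ then equals
$(iv-ju)\Delta+vW_A+uW_B+O(\rho_A^2/N^2)$. Let $x$ have height $0$ and control
coordinates within $O(\eta)$ of those of the mover $(i,j)$. Up to an error of
$O(\rho_A^2/N^2)$,
\begin{align*}
 f_{ij}\bigl(\psi_{A^i}(x)-\psi_{B^j}(x)\bigr)
 &=(jv-iu)(-\Delta+jW_B-iW_A)+ij\bigl((iv-ju)\Delta+vW_A+uW_B\bigr)\\
 &=uW_A+vW_B\;=\;4\eps^2\Lambda^2\omega_eh_e/N.
\end{align*}
By Lemma~\ref{lem:rules}, this has absolute value $\Omega(\rho_A^2/N)$. For large $N$,
all four movers thus follow the sign of $h_e$.

\paragraph{Other clusters.}
By Hoeffding's inequality and a union bound, there is a $D=O(\log L)$ for which
$\{\pm1\}^D$ contains $L^3$ vectors whose pairwise inner products are at most $D/10$
in absolute value. We call these vectors \emph{codewords}. We add $D$ coordinates and
give every cluster $C$ its own codeword $w_C$. Then we make three replacements.
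\begin{itemize}
\item A cluster $C$ becomes two clusters $(C,\alpha)$, for $\alpha=\pm1$.
\item A mover between $C$ and $C'$ becomes four movers. For $\alpha,\alpha'=\pm1$, one
copy moves between $(C,\alpha)$ and $(C',\alpha')$. Its new coordinates are
$\alpha w_C+\alpha'w_{C'}$.
\item The cluster $(C,\alpha)$ receives two copies of the anchor of $C$, with new
coordinates $\alpha w_C$. We add $1$ to the height of one copy and $-1$ to that of
the other.
\end{itemize}
In every state, the centroid of $(C,\alpha)$ is $(a_C,\beta_C,\alpha w_C)$, because
the terms $\pm w_{C'}$ cancel in pairs.

Next we translate all sites by $2$ in every control coordinate. This changes no
distance. Let $p_g$ be the position of $g$ without the terms that depend on $\eps$,
that is, without the small anchor heights and the shifts from Lemma~\ref{lem:steer}.
No control coordinate of $p_g$ is zero, and its height is zero exactly for the movers.
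So $t_g-p_g\in S_g$, and this vector has norm $O(\eps)$.

A point in the tolerance region of a mover has height $0$. It also vanishes in all
new coordinates in which $\alpha w_C$ and $\alpha'w_{C'}$ differ. The new coordinates
therefore do not affect the choice between its two clusters.

In the new coordinates, all centroids have the same norm. A point in any tolerance
region has inner product at least $(0.9-\eta)D$ with the centroids of its one or two
permitted clusters. With every other centroid, the inner product is at most
$(0.2+\eta)D$. The old coordinates contribute only $O(\eps)$ to differences of
scores. Hence all other clusters are excluded, and the plan is long.
\end{proof}

\section{Putting the Pieces Together}\label{sec:together}

For each site $g$, the adversary supplies the $m'$ pairs required by
Lemma~\ref{lem:select}. We call their points \emph{candidates}. A pair has means
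$(p_g,\theta)$ and $(p_g,-\theta)$, where the \emph{tag} $\theta$ lies in additional
coordinates. The tags cancel in the midpoint. They separate the candidates, so that
further centers can hold exactly those that are not selected.

\subsection{Proofs of Theorem~\ref{thm:singular} and Corollary~\ref{cor:three}}

Take the plan of Lemma~\ref{lem:planone} with $\eps=2^{-5L}$, and let $p_g=t_g$. Let
$d_0$ be its dimension plus two. We choose coordinates in which the height axis lies
in the kernel of $\Sigma$. Let $H=O(d^2L^2\log L)$ be the number of candidates. Fix an
integer constant $b\ge10$ such that all sites have squared norm at most $b/10$, and
put $R=2bH$.

The tags are $R\theta$, where $\theta$ runs through the vertices of a regular $H$-gon
on the unit circle of two additional coordinates. The candidate with tag $R\theta$
gets a \emph{guard}, which consists of $bH^2-1$ points with mean
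$(0,(2R+b/R)\theta)$. Each guard forms a cluster. Its candidate is added to this
cluster if it is not selected. Thus $k=k_0+H$ and $n=bH^3\le L^{13}$.

We check that the guard clusters never change. Suppose first that all points are at
their means and that the $k_0$ main centers are at planned positions. The squared
distance from a candidate is then
\begin{itemize}
\item between $R^2$ and $R^2+0.4b$ to every main center;
\item between $R^2+2b$ and $R^2+3b$ to the center of its own guard, if it is selected;
\item at most $(1-4b/R^2)(R^2+3b)\le R^2-b$ to the center of its own guard, if it is
not selected;
\item at least $R^2+2b$ to the center of any other guard.
\end{itemize}
For the last item, the tag part of that center is $\lambda\theta'$ with
$\lambda\ge2R-4b/R$, and $\norm{\theta-\theta'}\ge4/H$. Hence
\[
 \norm{R\theta-\lambda\theta'}^2=(\lambda-R)^2+\lambda R\norm{\theta-\theta'}^2
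 \ge R^2-8b+64b^2.
\]
A guard point is within distance $1$ of its own center and at distance at least $8b$
from all others. All distances are at most $5R$. Moving every point and center by at
most $1/(100R)$ thus changes squared distances by less than $1$. Under such
movements, selected candidates still prefer the main centers, and all other points
stay in their guard clusters.

The final instance will be scaled by $1/(5R)$. Before scaling, the noise has
covariance $25R^2\Sigma\preceq R^{-4}\Pi$, where $\Pi$ is the projection orthogonal to
the height axis. For the moment, let the adversary add independent Gaussian
\emph{padding} with covariance $R^{-4}\Pi-25R^2\Sigma$ to every mean. The total noise
then has covariance $R^{-4}\Pi$. It does not change heights. With probability at least
$1-L^{-20}$, it moves no point by more than $1/(100R)\le\eta$, and all padding vectors
have norm at most $1$.

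Lemma~\ref{lem:select} applies. We start from the centroids of $P_0$ and of the guard
clusters. By induction, the guard clusters do not change, and the selected points
behave as if they were alone. So $T(\X,k)\ge2^L$ with probability at least
$1-2L^{-20}$. By averaging, we can fix padding vectors of norm at most $1$ for which
the failure probability is at most $2L^{-20}\le1/n$. After scaling, the means lie in a
ball of radius $1/2$, which we translate into $[0,1]^d$. This proves
Theorem~\ref{thm:singular}.

In Corollary~\ref{cor:three}, the case $r=0$ follows from~\cite{Vattani,IKI}, and the
case $r=d$ from~\cite{AMR}. For the other cases, apply Theorem~\ref{thm:upper}, and
apply Theorem~\ref{thm:singular} with $L=\Theta(\sqrt{k/\log k})$.

\subsection{Proof of Corollary~\ref{cor:rankone}}

We use the same instance, with the first unit vector $\mathbf e_1$ as height axis and
the second coordinate unused. The padding has variance $R^{-4}$ in each of the
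coordinates $3,\dots,d$.

Condition on $u$, and let $u'$ be its projection onto the first two coordinates. Let
$w$ be the unit vector in this plane that is orthogonal to $u'$ and has
$\lambda=\ip w{\mathbf e_1}\ge0$. Except with probability $2^{-\Omega(L)}$, we have
$\lambda\ge2^{-L}$, $\norm{u'}\ge2^{-L}$, and $\norm u\le L$.

The total noise vectors are now independent Gaussians with range $w^\perp$. Each is a
linear image of a standard Gaussian vector, and every unit vector of $w^\perp$ has a
preimage of norm at most $2^L\poly(L)$. So the nonzero eigenvalues of the covariance
are at least $2^{-3L}$. They are at most $1$, and the noise vectors again have norm at
most $1/(100R)$ with probability at least $1-L^{-20}$.

We apply Lemma~\ref{lem:select} to the plan of Lemma~\ref{lem:planone} with height
axis $w$ and parameter $\lambda\eps\in[2^{-6L},2^{-5L}]$. The numbers $m$ and $m'$ can
be chosen uniformly over this range. Heights are proportional to the parameter, so
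$t_g-p_g$ is orthogonal to $w$ and has norm $O(\eps)$. The rest of the proof is
unchanged, including the averaging over the padding, which is independent of $u$.

\subsection{Proof of Theorem~\ref{thm:zero}}

Take the plan of Lemma~\ref{lem:planzero}, and add $D$ further coordinates for the
tags. Then $d=O(\log L)$, and there are $n=O(L^2\log^3L)$ candidates. Each pair gets
the tags $\pm Rw$ for its own codeword $w$, where $R$ is an integer constant. The
coordinates come from a fixed finite set of rationals. Scaling by a constant makes
them multiples of $1/Q$ in $[-1,1]$. We argue before this scaling.

In both models, zero coordinates are exact, and the others receive noise of standard
deviation $\Theta(\sigma)$. This standard deviation depends only on the absolute value
of the coordinate. So the midpoints of all pairs of a site have the same Gaussian
distribution, and the assumptions of Lemma~\ref{lem:select} hold. Since
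$\sigma\le1/\log n$, no coordinate changes by more than $\eta$, except with
probability $n^{-\omega(1)}$. All candidates then project into their tolerance
regions.

We start from the centroids of $P_0$ and put one more center on every candidate that
is not selected. The number $k$ of centers does not depend on the outcome.

There is a constant $c$, independent of $R$, such that every candidate is within
$c\sqrt D$ of its tag and every main center has norm at most $c\sqrt D$. A selected
candidate is therefore within $(R+2c)\sqrt D$ of every main center. Its distance from
every other candidate is at least $(1.3R-2c)\sqrt D$. For $R\ge20c$, the second number
is larger. The singleton clusters thus never change, and the selected points follow
the plan for $2^L$ iterations. The failure probability is at most
$L^{-20}+n^{-\omega(1)}\le1/n$. This proves Theorem~\ref{thm:zero}.

\section{Conclusions}

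In every sufficiently large fixed dimension, Gaussian noise of inverse polynomial size
makes $k$-means polynomial from all starting positions only if it has full rank. Noise
of any smaller positive rank lowers the exponent from $k$ to $\sqrt k$, up to
logarithmic factors, and no further. The same exponent governs zero-preserving
perturbations in logarithmic dimension. The smoothed explanation of the speed of
$k$-means thus depends on the perturbation removing all degeneracy, and it does not
extend to sparse data as it stands.

Our initial centers encode solutions of random subset sum problems. The main open
question is whether partial noise gives a polynomial bound when the initial centers
are chosen independently of the noise, or by a common seeding rule. By our results, a
proof would have to use the initialization, which none of~\cite{AVicp,MR,AMR} does.

We have not tried to optimize $d_0$. In particular, we do not know what happens in the
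plane with one noisy coordinate. We also do not know how the upper bound should depend
on $d$ when the dimension is large.

\end{document}
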